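# A One-Cut Proof of Linear Convergence for Embedding under Uncertain Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MoDE embedding of Freris, Vlachos and Ajalloeian runs gradient descent on the squared violations of interval constraints along the edges of a graph. Its linear convergence was deduced from a metric subregularity theorem for piecewise linear multifunctions. This note gives a short proof that invokes no result from convex or polyhedral analysis. The proof sorts the entries of the error vector and cuts the graph at the widest gap. Some edge across this cut must respond linearly to the error, which forces the gradient to be large. The argument recovers the full theorem. It also gives a global regularity constant, $n^2$ on $n$ vertices, that does not depend on the intervals.**

***Index Terms*—Data Embedding, Error Bounds, Gradient Descent, Graph Cuts**

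## I. Introduction

Lossy compression leaves only lower and upper bounds on the distances between data objects. The Multi-objective 2D Embedding (MoDE) [1] converts these bounds into intervals for differences of angles, and fits the angles by gradient descent. The objective has flat regions, and the intervals may be mutually inconsistent. The main theorem of [1] states that the method nevertheless converges linearly.

The difficulty lies in *regularity*: a small gradient must imply a small distance to the set of minimizers. In [1], this is imported from a theorem of Zheng and Ng [2, Thm. 3.2]. The proof there also uses an attainment theorem for piecewise linear-quadratic functions, properties of convex projections, Gerschgorin's theorem, and co-coercivity of smooth convex gradients.

The shortest alternatives known to us rest on Hoffman's bound for linear inequalities [3]. One can apply it to the pieces of a piecewise affine map and combine the resulting estimates [4], [5, Sec. 3.2], [6, Thm. 5]. One can also introduce slack variables and apply it to the optimal set of the resulting quadratic program [7, Thm. 8]. Written out in full, either route needs a proof of Hoffman's bound (usually through Farkas' lemma and Carathéodory's theorem), a reduction to that bound, and a proof that minimizers exist (see [8]). These routes handle arbitrary matrices. The theorem of [1] concerns incidence matrices, for which inspecting a single cut is enough.

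The **contributions** of this note are: (1) a complete proof of [1, Thm. 1] using only elementary calculus and the Cauchy–Schwarz inequality; (2) regularity on all of $\mathbb{R}^n$ with an explicit constant, where [1] obtains an unspecified constant on each compact set; and (3) as a by-product, the best regularity constant that depends on $n$ alone.

Several ingredients are borrowed. Examining the constraints that bind at a nearest solution is the idea behind Hoffman's bound. Shifting all values on a vertex set is the basic move for convex cost tension problems, as in Kolmogorov and Shioura [9]. Sorting a vector and charging its gaps to edges across cuts is how Nedić, Olshevsky, Ozdaglar and Tsitsiklis analyze linear averaging [10, Lemmas 4–5]; theirs is the closest argument we know. The passage from regularity to geometric decay is standard [1, Thm. 4], [5, Thm. 1]. The step we have not seen elsewhere is that, at a nearest minimizer, every such cut contains an edge on which the interval constraint acts as an exact linear one.

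### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf{1}$ for the all-ones vector. Inequalities between vectors are entry-wise. We set $(t)_+ := \max(t,0)$ and $\log_+ t := \log\max(t,1)$.

## II. Problem Formulation

Let $G$ be a loopless directed graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$ and maximum total degree $d_{\max}$. Its incidence matrix $\mathsf{A}$ acts by $(\mathsf{A}\boldsymbol\theta)_e=\theta_j-\theta_i$ for $e=(i,j)$.

Each edge carries a non-empty closed interval $I_e=[\ell_e,u_e]\subseteq\mathbb{R}$, where $\ell_e=-\infty$ and $u_e=+\infty$ are allowed. Fix $M>0$ such that every $I_e$ meets $[-M,M]$; for MoDE one can take $M=\pi$. The graph need not be connected, and the constraints $(\mathsf{A}\boldsymbol\theta)_e\in I_e$ need not be consistent.

The objective of [1] is

$$f(\boldsymbol\theta):=\frac12\sum_{e\in E}\operatorname{dist}^2\big((\mathsf{A}\boldsymbol\theta)_e;I_e\big),\tag{1}$$

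and $\mathcal{S}$ denotes its set of minimizers. The derivative of $\frac12\operatorname{dist}^2(t;I_e)$ is the residual

$$r_e(t):=(t-u_e)_+-(\ell_e-t)_+ .$$

This continuous function has slope $0$ inside $I_e$ and slope $1$ outside. With $\mathbf{r}$ acting entry-wise, the chain rule gives

$$\nabla f(\boldsymbol\theta)=\mathsf{A}^\top\mathbf{r}(\mathsf{A}\boldsymbol\theta).\tag{2}$$

**Definition 1** (Regularity). A number $\eta>0$ is a *regularity constant* of $\nabla f$ on a set $C$ if $\operatorname{dist}(\boldsymbol\theta;\mathcal{S})\le\eta\|\nabla f(\boldsymbol\theta)\|$ for all $\boldsymbol\theta\in C$.

## III. Algorithm

The Distributed Angle Estimator (DAE) [1, Alg. 2] is the vertex-by-vertex form of the iteration

$$\boldsymbol\theta^{(0)}=\mathbf{0},\qquad \boldsymbol\theta^{(k+1)}=\boldsymbol\theta^{(k)}-\gamma\nabla f(\boldsymbol\theta^{(k)}),\qquad \gamma:=\frac1{2d_{\max}}.\tag{3}$$

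It returns $\boldsymbol\theta^{(k+1)}$ at the first $k$ for which $\|\boldsymbol\theta^{(k+1)}-\boldsymbol\theta^{(k)}\|\le\epsilon$. As in the analysis of [1], a point is *$\epsilon'$-optimal* if its distance to $\mathcal{S}$ is at most $\epsilon'$.

The following is [1, Thm. 1] with its constants made explicit. The proof is in the appendix.

**Theorem 1** (Convergence of DAE). *The set $\mathcal{S}$ is non-empty, $D_0:=\operatorname{dist}(\mathbf{0};\mathcal{S})\le Mn^{3/2}$, and $n^2$ is a regularity constant of $\nabla f$ on $\mathbb{R}^n$.*

*Let $\eta$ be any regularity constant on a set containing the iterates (3). Let $\epsilon>0$ and $\epsilon':=2d_{\max}\eta\epsilon$. Then DAE returns an $\epsilon'$-optimal point after at most*

$$2+4d_{\max}^2\eta^2\left(1+2\log_+\frac{D_0}{\epsilon'}\right)\tag{4}$$

*iterations. In particular, it takes $O\big(d_{\max}^2\eta^2\log\frac1{\epsilon'}\big)$ iterations as $\epsilon'\to0$.*

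**Remark 1** (Computational Complexity). In [1, Remark 2], the regularity constant is identified only for exact data, $\boldsymbol\ell=\mathbf{u}$. Theorem 1 bounds it for all intervals. Using every cut in the proof, instead of only the widest, gives the optimal worst-case constant (Proposition 4). It also shows that, for MoDE, DAE stops within $2+d_{\max}n^2\log_+(\pi n^{3/2}/\epsilon)$ iterations on every input.

## IV. Conclusion

Linear convergence of MoDE follows from the slopes of the scalar residuals and one cut of the data graph. The argument covers inconsistent, one-sided and exact constraints together. It uses the incidence structure, so it does not reprove the general-matrix error bounds of [2]–[7], which the theorem does not require.

## V. Appendix: Analysis

**Lemma 2** (Existence). *The function $f$ has a global minimizer in the cube $Q:=[0,nM]^n$.*

*Proof.* Take any $\boldsymbol\theta$ and sort its entries. If two consecutive values are more than $M$ apart, lower all entries above this gap by a common amount until the gap equals $M$. Only the differences across the gap change: each decreases within $[M,\infty)$ or increases within $(-\infty,-M]$. Since every $I_e$ meets $[-M,M]$, no term of (1) increases.

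Do this for every gap, then subtract the smallest entry from all entries. The result is a point of $Q$ with value at most $f(\boldsymbol\theta)$. Hence a minimizer of the continuous function $f$ on the compact set $Q$ is a global minimizer. □

The set $\mathcal{S}$ is therefore non-empty and closed, so every point has a nearest minimizer.

**Lemma 3** (Descent and regularity). *For $\boldsymbol\theta\in\mathbb{R}^n$ and $\mathbf{g}:=\nabla f(\boldsymbol\theta)$:*

*(a) $\operatorname{dist}^2(\boldsymbol\theta-\gamma\mathbf{g};\mathcal{S})\le\operatorname{dist}^2(\boldsymbol\theta;\mathcal{S})-\gamma^2\|\mathbf{g}\|^2$;*

*(b) $\operatorname{dist}(\boldsymbol\theta;\mathcal{S})\le n^2\|\mathbf{g}\|$.*

*Proof.* Let $\boldsymbol\theta^\star$ be a minimizer nearest to $\boldsymbol\theta$, and put

$$\mathbf{v}:=\boldsymbol\theta-\boldsymbol\theta^\star,\qquad \mathbf{s}:=\mathbf{r}(\mathsf{A}\boldsymbol\theta)-\mathbf{r}(\mathsf{A}\boldsymbol\theta^\star).$$

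Reversing an edge $e$ and replacing $I_e$ by $-I_e$ changes neither $f$ nor the degrees, so we may assume $\mathsf{A}\mathbf{v}\ge\mathbf{0}$. Since $\nabla f(\boldsymbol\theta^\star)=\mathbf{0}$, equation (2) gives $\mathbf{g}=\mathsf{A}^\top\mathbf{s}$. The slopes of $r_e$ give

$$0\le s_e\le(\mathsf{A}\mathbf{v})_e,\qquad\text{with } s_e=(\mathsf{A}\mathbf{v})_e \text{ if } (\mathsf{A}\boldsymbol\theta^\star)_e\ge u_e.\tag{5}$$

(a) Each $g_i$ is a signed sum of at most $d_{\max}$ entries of $\mathbf{s}$, and each entry occurs in two such sums. By Cauchy–Schwarz and (5),

$$\gamma\|\mathbf{g}\|^2\le\|\mathbf{s}\|^2\le\langle\mathbf{s},\mathsf{A}\mathbf{v}\rangle=\langle\mathbf{g},\mathbf{v}\rangle.\tag{6}$$

Expanding the square now gives $\|\mathbf{v}-\gamma\mathbf{g}\|^2\le\|\mathbf{v}\|^2-\gamma^2\|\mathbf{g}\|^2$, which implies (a).

(b) Assume $\mathbf{v}\neq\mathbf{0}$. All points $\boldsymbol\theta^\star+t\mathbf{1}$ are minimizers and $t=0$ is the nearest, so $\sum_i v_i=0$. Number the vertices so that $v_1\ge\dots\ge v_n$, and let $\Delta:=v_p-v_{p+1}>0$ be the widest gap. As $v_1>0>v_n$, each $|v_i|$ is at most $v_1-v_n\le n\Delta$. Thus $\|\mathbf{v}\|\le n^{3/2}\Delta$.

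Let $\mathbf{w}$ be the indicator vector of $\{1,\dots,p\}$. The first $p$ entries of $\mathbf{v}$ exceed all the others and the total is zero, so $\langle\mathbf{v},\mathbf{w}\rangle>0$. Because $\mathsf{A}\mathbf{v}\ge\mathbf{0}$, every edge crossing this cut points into $\{1,\dots,p\}$. Hence $\mathsf{A}\mathbf{w}$ equals $1$ on the crossing edges and $0$ elsewhere.

*Some crossing edge $e$ satisfies $(\mathsf{A}\boldsymbol\theta^\star)_e\ge u_e$.* Suppose not. Since $\operatorname{dist}(\cdot\,;I_e)$ is non-increasing to the left of $u_e$, we have $f(\boldsymbol\theta^\star+t\mathbf{w})\le f(\boldsymbol\theta^\star)$ for small $t>0$. Also $\|\mathbf{v}-t\mathbf{w}\|<\|\mathbf{v}\|$ for small $t>0$. So $\boldsymbol\theta^\star+t\mathbf{w}$ is a minimizer nearer to $\boldsymbol\theta$, a contradiction.

For this edge, (5) yields

$$\Delta\le(\mathsf{A}\mathbf{v})_e=s_e\le\langle\mathbf{s},\mathsf{A}\mathbf{w}\rangle=\langle\mathbf{g},\mathbf{w}\rangle\le\sqrt n\,\|\mathbf{g}\|.\tag{7}$$

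Therefore $\|\mathbf{v}\|\le n^{3/2}\Delta\le n^2\|\mathbf{g}\|$. □

*Proof of Theorem 1.* The first sentence of the theorem follows from Lemmas 2 and 3(b). For the rest, continue (3) indefinitely and set

$$D_k:=\operatorname{dist}(\boldsymbol\theta^{(k)};\mathcal{S}),\qquad \delta_k:=\|\boldsymbol\theta^{(k+1)}-\boldsymbol\theta^{(k)}\|,\qquad \kappa:=2d_{\max}\eta,$$

so that $\epsilon'=\kappa\epsilon$. Lemma 3(a) and Definition 1 read

$$D_{k+1}^2\le D_k^2-\delta_k^2,\qquad D_k\le\kappa\delta_k.\tag{8}$$

If DAE stops at index $k$, then $D_{k+1}\le D_k\le\kappa\epsilon$, so the output is $\epsilon'$-optimal.

By (8), $D_{k+1}^2\le(1-\kappa^{-2})D_k^2\le \exp(-\kappa^{-2})D_k^2$. Hence $D_K\le\epsilon'$ for $K:=\lceil2\kappa^2\log_+(D_0/\epsilon')\rceil$. Summing the first inequality of (8) gives

$$\sum_{k\ge K}\delta_k^2\le D_K^2\le\kappa^2\epsilon^2,$$

so at most $\kappa^2$ indices $k\ge K$ fail the stopping test. DAE thus performs at most $K+\kappa^2+1$ iterations, which proves (4). □

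This completes the proof of the theorem. The next statement is needed only for Remark 1.

**Proposition 4** (Optimal constant). *Let $\lambda:=4\sin^2\frac{\pi}{2n}\ge 4/n^2$. Then $1/\lambda$ is a regularity constant on $\mathbb{R}^n$, and no smaller number is one for all instances on $n$ vertices. Moreover, DAE stops within $2+d_{\max}n^2\log_+(D_0/\epsilon)$ iterations.*

*Proof.* We use the classical fact that $\lambda$ is the second smallest Laplacian eigenvalue of the $n$-vertex path [11]. That is, $\sum_{p<n}(v_p-v_{p+1})^2\ge\lambda\|\mathbf{v}\|^2$ whenever $\sum_iv_i=0$, with equality at a corresponding eigenvector.

Keep the notation of Lemma 3. Let $\Delta_p:=v_p-v_{p+1}$ and let $\mathbf{w}_p$ be the indicator vector of $\{1,\dots,p\}$. The derivation of (7) used only that the gap is positive, so $\langle\mathbf{g},\mathbf{w}_p\rangle\ge\Delta_p$ whenever $\Delta_p>0$. We sum over the gaps, as in [10]. Since $\mathbf{v}=v_n\mathbf{1}+\sum_{p<n}\Delta_p\mathbf{w}_p$ and $\langle\mathbf{g},\mathbf{1}\rangle=0$,

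$$\langle\mathbf{g},\mathbf{v}\rangle\ge\sum_{p<n}\Delta_p^2\ge\lambda\|\mathbf{v}\|^2.\tag{9}$$

Hence $\|\mathbf{v}\|\le\|\mathbf{g}\|/\lambda$. On a path with $\boldsymbol\ell=\mathbf{u}$, we have $\mathcal{S}=\boldsymbol\theta^\star+\mathbb{R}\mathbf{1}$ and $\mathbf{g}=\mathsf{A}^\top\mathsf{A}\mathbf{v}$, so taking $\mathbf{v}$ to be an eigenvector for $\lambda$ gives equality.

Finally, (6) and (9) give

$$\|\mathbf{v}-\gamma\mathbf{g}\|^2\le\|\mathbf{v}\|^2-\gamma\langle\mathbf{g},\mathbf{v}\rangle\le\Big(1-\frac{2}{d_{\max}n^2}\Big)\|\mathbf{v}\|^2.$$

Together with (8), this yields $\delta_k\le D_k\le D_0\exp\big(-k/(d_{\max}n^2)\big)$, and the iteration bound follows. □
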